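\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Multi-Agent Path Finding For Large Agents Is Tractable\\ When Few Vertices Are Obstructive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent path finding for large agents (LA-MAPF), labeled disks of a common radius move, one at a time, along the edges of an undirected $n$-vertex graph drawn in the plane. For point agents, solvability can be decided in polynomial time. For large agents it was recently shown to be NP-hard, and then PSPACE-complete. We show that the super-polynomial cost can be confined to the places where bodies get in the way. Call a vertex \emph{obstructive} if an agent standing on it can overlap an agent that stands on another vertex or follows a non-incident edge. Let $b$ be the number of such vertices, and let $N\le 2^b$ be the number of their subsets that can be occupied simultaneously. We give a complete algorithm for LA-MAPF whose running time is $N$ times a fixed polynomial, for any number of agents. Hence LA-MAPF is polynomial when $b=O(\log n)$, and also when the obstructive vertices, however numerous, have room for only a constant number of agents. Under the Strong Exponential Time Hypothesis, the factor $N$ cannot be lowered to $N^{1-\varepsilon}$ or to $(2-\varepsilon)^b$ on general drawings. The algorithm returns its plan in compressed form. This is necessary, as shortest plans can have $\Omega(n^{b/3})$ moves for fixed $b$. The proof shows that free space can be gathered on the obstructive vertices greedily, after which the agents behave like points on a different graph.
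\end{abstract}

\section{Introduction}

In multi-agent path finding (MAPF)~\cite{stern}, agents have to travel from their start vertices to their goal vertices without colliding. When the agents are points and move one at a time on an undirected graph, this is the pebble motion problem. Its solvability can be decided in polynomial time~\cite{kms}, and complete solvers such as Push and Rotate~\cite{push} are built on that theory.

Robots have bodies, and MAPF for large agents (LA-MAPF)~\cite{li} takes them into account. The graph is drawn in the plane, the agents are disks, and an edge cannot be used while some other agent stands close to it. Agafonov and Yakovlev~\cite{ay} proved that this makes solvability NP-hard, and Zhang, Kamiyama and Yoshiwatari~\cite{zky} proved that it is PSPACE-complete. Agafonov and Yakovlev attribute the hardness to the proximity constraints, and they ask which layouts make the problem easier.

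A natural candidate is a map that is spacious almost everywhere and tight in a few places. As a small example, take a path $x,w,y$ and a separate edge $e$ that passes next to $w$. If agents stand on $x$ and $w$, then $e$ can be crossed only after the agent on $w$ has stepped to $y$. Here $w$ is the only vertex at which an agent is in somebody's way. We call such vertices \emph{obstructive}.

Having few obstructive vertices does not obviously help. On a crowded map, clearing $w$ may push a long line of agents, rearrange them, and close other edges. One obstructive vertex can block many edges, and whether it can be cleared depends on the positions of empty vertices all over the map. The occupancy of the obstructive vertices is therefore far from a sufficient description of the state.

Nevertheless, we prove that the number of these occupancies governs the complexity. Let $b$ be the number of obstructive vertices and $N\le 2^b$ the number of their subsets that can be occupied simultaneously. The notation $O^*$ hides a fixed polynomial in the input size. For equal disks moving one at a time, which is the model of~\cite{ay,zky}, we obtain the following results.
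\begin{itemize}
\item LA-MAPF can be solved in time $O^*(N)$ (Theorem~\ref{thm:main}). Nothing is assumed about the graph, the number of agents, or the number of edges that can be blocked. In particular, the problem is fixed-parameter tractable in $b$. It is polynomial whenever the obstructive vertices lie in a constant number of regions whose diameter is comparable to that of an agent. The case $b=0$ is the polynomial decidability of pebble motion.
\item Under the Strong Exponential Time Hypothesis (SETH), no algorithm for general drawings runs in time $O^*((2-\varepsilon)^b)$ or $O^*(N^{1-\varepsilon})$ (Theorem~\ref{thm:seth}).
\item The algorithm outputs a compressed plan. No algorithm that lists all the moves can run in time $f(b)\,n^{O(1)}$, because for every fixed $b=3m\ge 6$ some $n$-vertex instances need $\Omega(n^{b/3})$ moves (Theorem~\ref{thm:length}).
\end{itemize}

The main idea is to reserve some empty vertices, or holes, for the job of opening edges. Relative to the reserved holes, the agents move like points on a \emph{virtual graph}. Whenever another hole can be brought to an obstructive vertex, we reserve it too. We prove that the outcome of this greedy process does not depend on the choices made, and that the holes left over are never needed for opening edges. The same argument lets us compute all the virtual graphs by dynamic programming.

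\section{Related works}

We discuss algorithms for large agents first, then complexity results, and finally the techniques that we borrow.

\paragraph{Algorithms For Large Agents} Search-based solvers for LA-MAPF~\cite{li,lsrp} have no polynomial bound in the number of agents. The work closest to ours is that of Dergachev and Yakovlev~\cite{dy}, who set out to reduce LA-MAPF to pebble motion. To cross an edge, their algorithm pushes the interfering agents away, makes the move, and brings them back. They explain why this is incomplete: the pushed agents cannot always return by retracing their steps, and sometimes they should not return at all. They leave a complete algorithm as an open problem. Ardizzoni et al.~\cite{ardizzoni} reduce MAPF with capacity constraints to ordinary MAPF on a smaller graph, which gives a sufficient condition for solvability. Our reduction to point agents preserves solvability in both directions.

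\paragraph{Complexity} Table~\ref{tab} lists the results on solvability that are closest to ours. Parameterized algorithms for MAPF, such as those in~\cite{egk,fkkmo}, concern short plans for point agents. We know of no earlier complete algorithm that is polynomial in the number of labeled large agents on arbitrary graphs, even for a constant number $b\geq 1$ of obstructive vertices.

\begin{table}[h]
\caption{Deciding solvability on undirected graphs, with one agent moving at a time.}\label{tab}
\centering
\begin{tabular}{lll}
\toprule
\textbf{Publication} & \textbf{Agents} & \textbf{Complexity}\\
\midrule
Kornhauser et al. 1984~\cite{kms} & Points & P\\
Agafonov and Yakovlev 2025~\cite{ay} & Disks & NP-hard\\
Zhang et al. 2026~\cite{zky} & Disks & PSPACE-complete, even on plane graphs\\
This paper & Disks & Time $O^*(N)$, where $N\le 2^b$\\
This paper & Disks & Not in time $O^*((2-\varepsilon)^b)$, under SETH\\
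\bottomrule
\end{tabular}
\end{table}

\paragraph{Techniques} The view of closed plans as a permutation group is due to Wilson~\cite{wilson} and Kornhauser, Miller and Spirakis~\cite{kms}. Preparing a move and then undoing the preparation is a standard device~\cite{kms,push,dy}. We use the permutation group algorithm of Sims~\cite{sims,fhl} and the diamond argument of Newman~\cite{newman}. Our lower bound keeps the outline of the reduction in~\cite{ay}: choose an assignment, freeze it, check it, and undo everything. It combines this outline with the variable grouping used in SETH lower bounds~\cite{lms}. Corridors with a single hole also appear in~\cite{zky}.

\section{Problem Statement}

Let $G=(V,E)$ be an undirected graph with $n$ vertices, drawn in the plane with rational coordinates and straight edges. Edges may cross. The agents are distinguishable disks of a common rational radius $r>0$.

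A \emph{configuration} $\sigma$ places the agents on distinct vertices. The remaining vertices are its \emph{holes}, and they form the set $H(\sigma)$. A configuration is \emph{conflict-free} if the occupied vertices are at pairwise distance at least $2r$. For an edge $e$, let $B(e)$ be the set of vertices, other than the ends of $e$, whose distance from $e$ is less than $2r$. A \emph{move} takes one agent from $u$ to $v$ along an edge $e=uv$, and it is allowed exactly when
\begin{equation}\label{eq:move}
v\in H(\sigma)\quad\text{and}\quad B(e)\subseteq H(\sigma).
\end{equation}
Moves are reversible, and they keep a configuration conflict-free. We write $\sigma\equiv\sigma'$ if a sequence of moves leads from $\sigma$ to $\sigma'$. Given conflict-free configurations $\sigma_s$ and $\sigma_g$, the LA-MAPF problem asks whether $\sigma_s\equiv\sigma_g$.

A vertex is \emph{obstructive} if it belongs to some $B(e)$ or is at distance less than $2r$ from another vertex. Let $W$ be the set of obstructive vertices and $b=|W|$. A \emph{pattern} is a subset of $W$, possibly empty, whose vertices are at pairwise distance at least $2r$. Let $N$ be the number of patterns and $s$ the size of the largest one. Then
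\[
N\le 2^b\qquad\text{and}\qquad N\le (b+1)^s.
\]
A \emph{core} is a set $K\subseteq W$ such that $W\setminus K$ is a pattern. There are $N$ cores, and every subset of $W$ that contains a core is a core. A configuration $\sigma$ is conflict-free iff $H(\sigma)\cap W$ is a core. We abbreviate $K\cup\{p\}$ and $K\setminus\{p\}$ to $K+p$ and $K-p$.

It is convenient to regard both agents and holes as \emph{pieces}. A \emph{swap} along an edge exchanges the pieces on its ends, at least one of which must be a hole. A swap along an edge $e$ of $G$ is \emph{legal} if $B(e)$ consists of holes. A legal swap is either a move or leaves the configuration unchanged. A \emph{compressed plan} is a list of definitions of swap sequences. Each sequence is defined as empty, as a single edge, as the concatenation of two earlier sequences, or as the reversal of an earlier one. The last sequence is the plan.

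\section{Reduction Of LA-MAPF To Point Agents}

We reduce LA-MAPF to the following version of pebble motion. A \emph{point puzzle} $(F,\Gamma)$ consists of a graph $F$ and a group $\Gamma$ of automorphisms of $F$, given by generators. A \emph{step} is either a swap along an edge of $F$, with no geometric restriction, or the application of an element of $\Gamma$ to all pieces at once.

The reduction has three ingredients: virtual graphs, marked holes, and a rule for marking more holes. We will twice use the following fact about swaps in an arbitrary graph.
\begin{itemize}
\item[(T)] Two holes in the same component can be exchanged by swaps so that every other piece ends where it started.
\end{itemize}
Indeed, take a path $p_0,\dots,p_m$ between them and swap along $p_0p_1,\dots,p_{m-1}p_m$, and then along $p_{m-2}p_{m-1},\dots,p_0p_1$.

\subsection{Virtual Graphs}

Let $K\subseteq V$. Put a \emph{token} on every vertex outside $K$, and name each token after its vertex. A \emph{run} from $K$ is a sequence of legal swaps in which the tokens act as agents. If it ends with the hole set $K'$, it induces a bijection $\alpha$ from $V\setminus K$ to $V\setminus K'$. We write $\alpha:K\to K'$ and identify runs that induce the same bijection. The runs $K\to K$ form a group $\Gamma(K)$.

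The \emph{virtual graph} $G(K)$ has the vertex set $V\setminus K$. Two vertices are adjacent in it if some run from $K$ brings their tokens to the two ends of an edge $e$ of $G$ and leaves $B(e)$ empty. Runs can be reversed and concatenated, so every run $K\to K'$ is an isomorphism from $G(K)$ to $G(K')$. In particular, $(G(K),\Gamma(K))$ is a point puzzle.

In the example from the introduction, $G(\emptyset)$ has the edges $xw$ and $wy$. The graph $G(\{w\})$ has the edge $e$. It also has the edge $xy$, because the token $x$ can step onto $w$.

\begin{lemma}\label{lem:comp}
Let $K,K'\subseteq W$, let $\alpha:K\to K'$ be a run, and let $Q$ be a component of $G(K)$. Then $\alpha(Q)\setminus W=Q\setminus W$. Consequently, $Q$ meets $W$ iff $\alpha(Q)$ does, and $\alpha(Q)=Q$ if $Q$ avoids $W$.
\end{lemma}
\begin{proof}
We may assume that every swap of the run moves a token. Fix a vertex $p\notin W$. It carries a token at the beginning and at the end of the run. Suppose that a token $a$ leaves $p$ in the $i$-th swap, and that the next token to enter $p$ is $a'\ne a$, which arrives from $v$ in the $j$-th swap. We claim that $a$ and $a'$ are adjacent in $G(K)$.

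Perform the first $j-1$ swaps, but omit the $i$-th. The swaps numbered $i+1,\dots,j-1$ do not involve $p$. So from the $i$-th swap on, the new configuration differs from the original one only in that $a$ stands on $p$, and there is a hole where $a$ would have been. Every original hole other than $p$ is still a hole, and $p$ belongs to no set $B(e)$. Hence all these swaps remain legal. After them $a$ stands on $p$, $a'$ stands on $v$, and $B(pv)$ is empty. This proves the claim.

Thus all tokens that ever visit $p$ lie in one component of $G(K)$. In particular, $p\in Q$ iff $\alpha^{-1}(p)\in Q$, which is the first statement. The other two follow because $|\alpha(Q)|=|Q|$.
\end{proof}

A run may shuffle tokens all over the map. Lemma~\ref{lem:comp} says that, outside $W$, it leaves the territory of each component unchanged.

\subsection{Marked Holes}

A \emph{state} is a pair $(\sigma,K)$, where $K\subseteq H(\sigma)$ is a set of \emph{marked} holes. Marks travel with the holes during swaps. A swap along $e$ is \emph{licensed} if $B(e)$ consists of marked holes. The \emph{sheet} $[\sigma,K]$ is the set of all states reachable from $(\sigma,K)$ by licensed swaps, and its \emph{level} is $|K|$. Licensed swaps are reversible, so the sheets partition the states. The following monotonicity property is immediate.
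\begin{itemize}
\item[(M)] A licensed sequence of swaps remains licensed if additional holes are marked at its start.
\end{itemize}

Two kinds of licensed sequences are available in a state $(\sigma,K)$. First, we can execute any run from $K$, treating both agents and unmarked holes as tokens. Second, let $pq$ be an edge of $G(K)$ with a hole on at least one end. We can execute the run that witnesses this edge, swap the two pieces, and execute the run backwards. This \emph{virtual swap} exchanges the pieces on $p$ and $q$ and restores all the others. Note that the run can be undone even though an agent and a hole have changed places, because the run treats both of them as tokens.

\begin{lemma}\label{lem:form}
Every licensed sequence from $(\sigma,K)$ has the same effect on the agents and the unmarked holes as some sequence of virtual swaps in $G(K)$ followed by one run from $K$.
\end{lemma}
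\begin{proof}
We use induction on the length. Suppose that a prefix has been replaced by virtual swaps followed by a run $\alpha:K\to K'$, and let the next swap be along $uv$. If both ends are marked, the swap can be dropped. If exactly one end is marked, the swap extends the run $\alpha$. If neither end is marked, then $uv$ is an edge of $G(K')$, and so $\alpha^{-1}(u)\alpha^{-1}(v)$ is an edge of $G(K)$. The virtual swap along this edge, inserted just before $\alpha$, has the required effect.
\end{proof}

So within one sheet the agents behave like points. The difficulty is that a real plan may rely on different holes at different times.

\subsection{Enlarging The Core}

A state $(\sigma,K)$ is \emph{anchored} if $K$ is a core. Suppose that a sheet $S$ contains an anchored state $(\sigma,K)$ with an unmarked hole $w\in W$. Then we call $S'=[\sigma,K+w]$ a \emph{successor} of $S$ and write $S\Rightarrow S'$. A sheet without successors is \emph{terminal}.

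A sheet may contain exponentially many anchored states, but one of them is enough to find all its successors. For an anchored state $(\sigma,K)$, call a component of $G(K)$ \emph{active} if it contains both a hole of $\sigma$ and a vertex of $W$.

\begin{lemma}\label{lem:succ}
Let $(\sigma,K)$ be an anchored state of a sheet $S$.
\begin{enumerate}
\item[(a)] For an active component $Q$, the sheet $S_Q=[\sigma,K+p]$ is the same for all holes $p\in Q$.
\item[(b)] The successors of $S$ are exactly the sheets $S_Q$.
\item[(c)] For distinct active components $Q$ and $Q'$, there is a state $(\sigma',K)\in S$ with distinct unmarked holes $w,w'\in W$ such that $S_Q=[\sigma',K+w]$ and $S_{Q'}=[\sigma',K+w']$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (T), virtual swaps can exchange two holes $p,p'\in Q$ and restore everything else. By (M), this sequence shows that $[\sigma,K+p]=[\sigma,K+p']$.

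(b) Let $Q$ be active. Virtual swaps carry a hole $p\in Q$ to a vertex $w\in Q\cap W$, giving a state $(\sigma',K)\in S$. By (M), $S_Q=[\sigma',K+w]$, so $S_Q$ is a successor.

Conversely, let $(\sigma',K')\in S$ be anchored, with an unmarked hole $w\in W$. By Lemma~\ref{lem:form}, this state is reached from $(\sigma,K)$ by virtual swaps followed by a run $\alpha:K\to K'$. The hole that ends on $w$ starts on some vertex $p$, and during the virtual swaps it stays in the component $Q$ of $p$. Hence $w\in\alpha(Q)$. By Lemma~\ref{lem:comp}, $Q$ meets $W$, so it is active. By (M), $[\sigma',K'+w]=[\sigma,K+p]=S_Q$.

(c) Carry a hole of $Q$ to some $w\in Q\cap W$, and then a hole of $Q'$ to some $w'\in Q'\cap W$. Virtual swaps in one component do not disturb the other. Now apply (M) to each of the two holes.
\end{proof}

Algorithm~\ref{alg} presents the whole reduction. Line~\ref{l:table} computes the virtual graphs and the runs between cores. The loop in line~\ref{l:while} marks holes greedily, separately for the start and for the goal. Lines~\ref{l:run} and~\ref{l:beta} bring the two resulting sets of marked holes to the same place. Line~\ref{l:puzzle} solves the point puzzle that remains.

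\begin{algorithm}[h]
\caption{A complete algorithm for LA-MAPF.}\label{alg}
\textbf{Input:} an LA-MAPF instance with start $\sigma_s$ and goal $\sigma_g$\\
\textbf{Result:} whether $\sigma_s\equiv\sigma_g$
\begin{algorithmic}[1]
\State Compute the table of Lemma~\ref{lem:table}\label{l:table}
\State $\sigma_1\gets\sigma_s$, \ $\sigma_2\gets\sigma_g$
\For{$i\gets 1$ \textbf{to} $2$}
  \State $K_i\gets H(\sigma_i)\cap W$
  \While{$G(K_i)$ has a component $Q$ that is active for $(\sigma_i,K_i)$}\label{l:while}
    \State Update $\sigma_i$ by virtual swaps that carry a hole of $Q$ to some $w\in Q\cap W$
    \State $K_i\gets K_i+w$
  \EndWhile
\EndFor
\State \textbf{if} there is no run $K_2\to K_1$ \textbf{then return} NO\label{l:run}
\State $\beta\gets$ any run $K_2\to K_1$\label{l:beta}
\State \Return whether $\beta(\sigma_2)$ is reachable from $\sigma_1$ in the point puzzle $(G(K_1),\Gamma(K_1))$\label{l:puzzle}
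\end{algorithmic}
\end{algorithm}

\section{Correctness of reduction}

We now show that the greedy choices do not matter and that the reduction loses no solutions. For a conflict-free configuration $\sigma$, put $S(\sigma)=[\sigma,H(\sigma)\cap W]$.

\begin{lemma}\label{lem:terminal}
From each sheet, exactly one terminal sheet can be reached by passing to successors. Let $T(\sigma)$ be the terminal sheet reached from $S(\sigma)$. Two conflict-free configurations satisfy $\sigma\equiv\sigma'$ iff $T(\sigma)=T(\sigma')$.
\end{lemma}
\begin{proof}
Passing to a successor raises the level, so some terminal sheet is reached. By Lemma~\ref{lem:succ}(b) and (c), any two distinct successors of a sheet have a common successor, namely $[\sigma',K+w+w']$ in the notation of (c). Uniqueness follows by downward induction on the level. Each of the two successors leads to a unique terminal sheet, and this must be the one to which their common successor leads.

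All configurations in a sheet are mutually reachable, and a sheet shares a configuration with each of its successors. So $T(\sigma)=T(\sigma')$ implies $\sigma\equiv\sigma'$.

For the converse, it suffices to consider a single move from $\sigma$ to $\sigma'$ along an edge $e$. Let $K=H(\sigma)\cap W$. Since $B(e)\subseteq K$, the move is licensed in $(\sigma,K)$. There are three cases.
\begin{itemize}
\item If both ends of $e$ or neither of them lie in $W$, then the marked set after the move is $H(\sigma')\cap W$. Thus $S(\sigma)=S(\sigma')$.
\item If the agent moves from $u\in W$ to a vertex outside $W$, then $(\sigma',K)\in S(\sigma)$ and $H(\sigma')\cap W=K+u$. Thus $S(\sigma)\Rightarrow S(\sigma')$.
\item If the agent enters $W$ from outside, then $S(\sigma')\Rightarrow S(\sigma)$ by symmetry.
\end{itemize}
In each case $T(\sigma)=T(\sigma')$.
\end{proof}

\begin{lemma}\label{lem:correct}
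Algorithm~\ref{alg} returns the correct answer. Moreover, in line~\ref{l:puzzle}, every component of $G(K_1)$ that contains a hole of $\sigma_1$ is mapped onto itself by $\Gamma(K_1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:succ}(b), the loops end with $[\sigma_1,K_1]=T(\sigma_s)$ and $[\sigma_2,K_2]=T(\sigma_g)$. By Lemma~\ref{lem:terminal}, the instance is solvable iff these two sheets are equal.

If they are equal, a run $K_2\to K_1$ exists by Lemma~\ref{lem:form}. For any such run $\beta$ we have $[\sigma_2,K_2]=[\beta(\sigma_2),K_1]$. Every step of the point puzzle is realized by a licensed sequence. Conversely, by Lemma~\ref{lem:form}, every licensed sequence that starts and ends with the marked set $K_1$ is realized by steps of the puzzle. So line~\ref{l:puzzle} tests exactly whether the sheets are equal.

Finally, no component is active when the loop ends. So a component with a hole avoids $W$, and Lemma~\ref{lem:comp} gives the second statement.
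\end{proof}

\section{Computing The Reduction}

It remains to implement lines~\ref{l:table} and~\ref{l:puzzle}. We rely on one classical result~\cite{sims,fhl}. Given $m\ge1$ permutations of at most $n$ points, one can compute in time $m\cdot n^{O(1)}$ a set of at most $n^2$ generators of the group they generate, and then test membership in that group in time $n^{O(1)}$. The new generators, and any element that passes the test, are expressed through the given permutations by a sequence of products and inversions.

We apply this result to \emph{labeled graphs}. In such a graph, each node $x$ carries a set of at most $n$ points, and each arc from $x$ to $y$ is labeled with a bijection between the corresponding sets. An arc may be traversed backwards, with the inverse label. The label of a walk is the composition of the labels along it. In each component, choose a root and a spanning tree, and let $t_x$ be the label of the tree path from the root to $x$. The labels of the closed walks at the root form a group. It is generated by the permutations $t_y^{-1}\lambda\, t_x$, one for each arc from $x$ to $y$, where $\lambda$ is the label of the arc. We call the maps $t_x$, together with at most $n^2$ generators for each component, a \emph{summary}. A summary can be computed in time $n^{O(1)}$ per node and arc.

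\subsection{Point Puzzles}

Let $(F,\Gamma)$ be a point puzzle and $w$ a vertex of $F$. Put a single hole on $w$ and tokens on all other vertices. Let $\Gamma'$ be the group of permutations of $V(F)-w$ induced by the step sequences that return the hole to $w$. Let $F'$ be the graph on $V(F)-w$ in which two tokens are adjacent if some step sequence brings them to adjacent vertices of $F$. Steps are reversible, so $(F',\Gamma')$ is again a point puzzle. When $\Gamma$ is trivial, we denote $F'$ by $F/w$.

Both $F'$ and $\Gamma'$ can be computed in polynomial time. For $F'$, search the positions of the hole and of two given tokens. For $\Gamma'$, compute a summary of the labeled graph whose nodes are the positions of the hole and whose arcs come from the edges of $F$ and the generators of $\Gamma$.

\begin{lemma}\label{lem:puzzle}
Let $\sigma$ and $\sigma'$ be configurations of a point puzzle $(F,\Gamma)$. Suppose that $\Gamma$ maps every component that contains a hole of $\sigma$ onto itself. Then in polynomial time we can decide whether $\sigma'$ is reachable from $\sigma$ and, if it is, find a compressed sequence of steps.
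\end{lemma}
\begin{proof}
If there are no holes, this is a membership test in $\Gamma$. Otherwise let $w$ be a hole of $\sigma$, and let $Q$ be its component. Steps preserve the number of holes in $Q$, so we answer NO if $\sigma'$ has no hole there. If it has one, we change $\sigma'$ by swaps so that $w$ becomes a hole. Now both configurations can be regarded as configurations of $(F',\Gamma')$. We claim that this does not change the answer.

Every step of $(F',\Gamma')$ can be simulated in $(F,\Gamma)$, in the same way as runs and virtual swaps were executed above. Conversely, take a step sequence from $\sigma$ to $\sigma'$ in $(F,\Gamma)$, and mark the hole that starts on $w$. It stays in $Q$, so by (T) we may assume that it also ends on $w$. Keep the applications of $\Gamma$ and the swaps that involve the marked hole. Together they form an element $\gamma\in\Gamma'$. Each other swap, pulled back through the kept steps that precede it, is a swap along an edge of $F'$. As in Lemma~\ref{lem:form}, these swaps followed by $\gamma$ lead from $\sigma$ to $\sigma'$. This proves the claim.

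The new puzzle satisfies the hypothesis of the lemma. Indeed, $F'$ contains $F-w$, and any two neighbors of $w$ are adjacent in $F'$. Tokens never enter or leave $Q$, and tokens outside $Q$ are moved only by automorphisms. So the components of $F'$ are $Q-w$, if it is nonempty, and the other components of $F$. Each element of $\Gamma'$ preserves $Q-w$ and acts outside $Q$ as an element of $\Gamma$.

We repeat this until no holes are left. Each round removes a vertex and produces polynomially many generators, with a bound that depends only on the number of vertices. So the total time is polynomial. For each new edge and generator we record its definition in terms of those of the previous round, which gives the compressed sequence.
\end{proof}

\subsection{The Table Of Cores}

A run between two cores of size $\kappa$ may send many holes out of $W$ at once, so a direct search could visit about $n^\kappa$ hole sets. We show that, once the smaller cores have been processed, it is enough to follow one hole outside a core.

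Fix $\kappa$, and consider the conflict-free configurations of $n-\kappa$ tokens. Call such a configuration $\sigma$ \emph{packed} if $H(\sigma)\subseteq W$, that is, if $H(\sigma)$ is a core. Two packed configurations $\sigma$ and $\sigma'$ are \emph{linked} if they differ by one move, or if
\[
[\sigma,H(\sigma)-w]=[\sigma',H(\sigma')-w']
\]
for some $w\in H(\sigma)$ and $w'\in H(\sigma')$ such that both marked sets are cores.

\begin{lemma}\label{lem:links}
Let $\sigma$ be packed, and let $\tau\equiv\sigma$.
\begin{enumerate}
\item[(a)] If $\tau$ is packed, then it is joined to $\sigma$ by a chain of links.
\item[(b)] Suppose that $\tau$ is not packed, and that in $\tau$ two tokens stand on the ends of an edge $e$ with $B(e)\subseteq H(\tau)$. Then there are a packed $\sigma'\equiv\sigma$ and a hole $w$ of $\sigma'$ such that $K=H(\sigma')-w$ is a core, and the positions of the two tokens in $\sigma'$ are adjacent in $G(K)/w$.
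\end{enumerate}
\end{lemma}
\begin{proof}
We repeat the proof of Lemma~\ref{lem:terminal} with a different top level. For a packed $\rho$, let $\langle\rho\rangle$ be the class of packed configurations joined to $\rho$ by chains of links. Keep the sheets of level below $\kappa$ and the successor relation among them. Replace the sheets of level $\kappa$ by the classes $\langle\rho\rangle$, which have no successors. For a sheet $S$ of level $\kappa-1$, put $S\Rightarrow\langle\rho\rangle$ whenever $\rho$ is packed and $S$ contains an anchored state $(\rho,H(\rho)-w)$.

By the definition of links, a sheet of level $\kappa-1$ has at most one successor. Two distinct successors of a sheet of level $\kappa-2$ have the form $[\rho,K+w]$ and $[\rho,K+w']$ given by Lemma~\ref{lem:succ}(c). Here $H(\rho)=K+w+w'$, so $\rho$ is packed and $\langle\rho\rangle$ is a common successor. At the lower levels nothing has changed. Hence every sheet still leads to a unique terminal object.

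For packed $\rho$, redefine $S(\rho)$ to be $\langle\rho\rangle$. If $\rho$ and $\rho'$ differ by a move, then $S(\rho)$ and $S(\rho')$ are still equal, or one is a successor of the other. If neither configuration is packed, the earlier argument applies. If both are packed, they are linked. If only $\rho'$ is packed, then the move from $\rho$ takes a token from some $u\in W$ out of $W$. In that case $S(\rho)$ contains the anchored state $(\rho',H(\rho')-u)$, and so $S(\rho)\Rightarrow\langle\rho'\rangle$.

It follows that $S(\tau)$ leads to the terminal object $\langle\sigma\rangle$. For packed $\tau$ this means $\langle\tau\rangle=\langle\sigma\rangle$, which is (a).

For (b), let $S$ be the last sheet on a chain of successors from $S(\tau)$ to $\langle\sigma\rangle$. It contains an anchored state $(\sigma',K)$ with $\sigma'\in\langle\sigma\rangle$ and $K=H(\sigma')-w$. By (M), if a sheet contains a state $(\tau,L)$, then each successor sheet contains a state $(\tau,L+p)$. So $S$ also contains a state $(\tau,L)$ with $L\supseteq H(\tau)\cap W\supseteq B(e)$. The positions of the two tokens in $\tau$ are therefore adjacent in $G(L)$. By Lemma~\ref{lem:form}, $(\tau,L)$ is obtained from $(\sigma',K)$ by virtual swaps followed by a run, and this run is an isomorphism from $G(K)$ to $G(L)$. So the virtual swaps alone make the two tokens adjacent in $G(K)$. They use the single unmarked hole, which starts on $w$. This is the definition of adjacency in $G(K)/w$.
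\end{proof}

Say that two cores are in the same \emph{class} if a run leads from one to the other.

\begin{lemma}\label{lem:table}
The following table can be computed in time $O^*(N)$: the classes of cores; a root $R$ of each class and at most $n^2$ generators of $\Gamma(R)$; and, for each core $C$ in the class of $R$, a run $t_C:R\to C$ and the graph $G(C)$. Each of these runs, and each virtual swap, comes with a compressed plan.
\end{lemma}
\begin{proof}
Subsets of patterns are patterns, so backtracking lists all patterns, and hence all cores, in time $O^*(N)$. We process the cores by increasing size $\kappa$. Call the generators and the runs $t_C$ \emph{stored runs}. Every run between two cores that have been processed is a product of stored runs and their inverses.

\emph{Runs.} Build a labeled graph $X_\kappa$. Its nodes are the cores of size $\kappa$ and the sets $K+p$, where $K$ is a core of size $\kappa-1$ and $p\in V\setminus K$. A set that arises in several ways is a single node. The node $Y$ carries the set $V\setminus Y$. There are three kinds of arcs.
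\begin{enumerate}
\item Each single move between two cores of size $\kappa$ is an arc.
\item Each edge $pq$ of $G(K)$ gives an arc from $K+p$ to $K+q$. Its label sends $q$ to $p$ and fixes the other vertices.
\item Each stored run $\alpha:K\to K'$ between cores of size $\kappa-1$, and each $p\notin K$, give an arc from $K+p$ to $K'+\alpha(p)$. Its label is the restriction of $\alpha$.
\end{enumerate}
Every label is a run, realized by a move, a virtual swap or a stored run. Conversely, every link is realized by a walk in $X_\kappa$: by a single arc if the link is a move, and by Lemma~\ref{lem:form} otherwise. By Lemma~\ref{lem:links}(a), every run between cores of size $\kappa$ is therefore the label of a walk. We compute a summary of $X_\kappa$, choosing a core as the root of each component that contains one. This gives the classes, the runs $t_C$ and the generators.

\emph{Virtual graphs.} For a core $C$ of size $\kappa$, let $E_C$ consist of
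\begin{itemize}
\item the edges $e$ of $G$ that have no end in $C$ and satisfy $B(e)\subseteq C$, and
\item the edges of $G(C-w)/w$, for all $w\in C$ such that $C-w$ is a core.
\end{itemize}
All of these are edges of $G(C)$. For the first kind, the witness is the empty run. For the second kind, it is a sequence of virtual swaps in $G(C-w)$ followed by the witness of an edge of $G(C-w)$.

Conversely, take an edge of $G(R)$, and let $\tau$ be the configuration at the end of its witness. Then some run from $R$ to a core $C$ maps this edge into $E_C$. This is immediate if $\tau$ is packed, and it is Lemma~\ref{lem:links}(b) otherwise. Such a run equals $t_C\gamma$ for some $\gamma\in\Gamma(R)$. Hence the edge set of $G(R)$ is the closure of $\bigcup_C t_C^{-1}(E_C)$ under the generators of $\Gamma(R)$, where $C$ ranges over the class of $R$. We find this closure by a search over pairs of vertices, and we set $G(C)=t_C(G(R))$.

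The graphs $X_\kappa$ have $N\cdot n^{O(1)}$ nodes and arcs in total, and all other work is polynomial per core. Each run and witness is built from earlier ones by concatenations and reversals. Recording these operations gives compressed plans of total size $O^*(N)$.
\end{proof}

\section{On The Tractability Of LA-MAPF Problem}

We can now state the main result.

\begin{theorem}\label{thm:main}
LA-MAPF, with equal disks moving one at a time on an undirected graph, can be decided in time $O^*(N)$, where $N$ is the number of patterns. For a solvable instance, a compressed plan is found within the same time. In particular, the running time is both $O^*(2^b)$ and $O^*((b+1)^s)$.
\end{theorem}
\begin{proof}
Algorithm~\ref{alg} is correct by Lemma~\ref{lem:correct}. Line~\ref{l:table} takes time $O^*(N)$ by Lemma~\ref{lem:table}. Each execution of the loop in line~\ref{l:while} has at most $b$ rounds, and each round searches one tabulated graph. A run $K_2\to K_1$ exists iff the two cores are in the same class, and then we take $\beta=t_{K_1}t_{K_2}^{-1}$. Line~\ref{l:puzzle} takes polynomial time by Lemma~\ref{lem:puzzle}, whose hypothesis holds by Lemma~\ref{lem:correct}.

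The plan consists of the swaps from $\sigma_s$ to $\sigma_1$, the solution of the point puzzle, the reversal of $\beta$, and the reversal of the swaps from $\sigma_g$ to $\sigma_2$. The table supplies the definitions of all the runs and virtual swaps used.
\end{proof}

Thus LA-MAPF is polynomial when $b=O(\log n)$. It is also polynomial when $W$ is covered by $c$ disks of radius $\lambda r$ for constants $c$ and $\lambda$, because comparing areas gives $s\le c(\lambda+1)^2$. In that case the roadmap may be arbitrarily dense inside these disks.

We next show that the dependence on $b$ is optimal under SETH, and that the compression cannot be avoided. Both constructions use \emph{gates}. These are pairwise disjoint edges, each of which is assigned a \emph{controller}: a vertex that is not an end of any gate.

\begin{lemma}\label{lem:draw}
Given a graph with gates, we can compute in polynomial time a drawing and a radius with the following properties. No two vertices are closer than $2r$. For each gate $e$, the set $B(e)$ consists of its controller alone. For all other edges, $B(e)=\emptyset$.
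\end{lemma}
\begin{proof}
First place the vertices that are not ends of gates, one at a time, each at an integer point $x$. Then, for each gate in turn, place its ends at integer points $x$ and $2w-x$, where $w$ is the position of its controller. Always choose $x$ so that the new points avoid all earlier points and all lines through two earlier points. The forbidden values of $x$ are covered by at most $2n^2$ lines, so there is a valid choice in $\{0,\dots,2n^2\}^2$.

The only collinear triples now consist of the two ends of a gate and its controller, which is their midpoint. In such a triple, each outer point is at distance at least $1$ from the segment between the other two. All distances are below $9n^2$, and a nondegenerate triangle with integer vertices has area at least $1/2$. So in any other triple, each point is at distance more than $1/(9n^2)$ from the line through the other two. The radius $r=1/(20n^2)$ has the required properties.
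\end{proof}

SETH~\cite{ip} states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT with $\nu$ variables cannot be solved in time $O^*((2-\varepsilon)^\nu)$.

\begin{theorem}\label{thm:seth}
Assume SETH, and let $0<\varepsilon<1$. Then LA-MAPF on general drawings cannot be decided in time $O^*((2-\varepsilon)^b)$ or in time $O^*(N^{1-\varepsilon})$.
\end{theorem}
\begin{proof}
Take a CNF formula with $\nu\ge2$ variables and $m\ge1$ nonempty clauses. Split the variables into $\lceil\nu/g\rceil$ groups of at most $g=\lceil\log_2\nu\rceil$ variables. Let $h$ be the least integer with $\binom{2h}{h}\ge2^g$. Since $\binom{2h}{h}\ge 4^h/(2h+1)$, we have $2h=g+O(\log g)$. Give each group $2h$ \emph{selector} vertices, and give each assignment of the group its own \emph{code}, which is a set of $h$ of these selectors. A \emph{door} between two vertices is a path of three edges whose inner vertices are new and whose middle edge is a gate. The graph consists of three kinds of gadgets.
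\begin{itemize}
\item \emph{Variables.} The selectors of each group are joined into a path by doors controlled by the vertex $z_0$ of the next gadget. This path has $h$ holes, in arbitrary positions, and agents on all its other vertices.
\item \emph{Clauses.} Take vertices $z_0,\dots,z_m$. For each $j$, each group, and each assignment of the group that satisfies the $j$-th clause, join $z_{j-1}$ to $z_j$ by a new chain of $h$ doors. The controllers of these doors are the $h$ selectors of the assignment's code. This gadget has one hole, on $z_0$, and agents on all its other vertices.
\item \emph{Test.} An isolated gate controlled by $z_m$ carries one agent, which has to cross it.
\end{itemize}
The goal of every other agent is its start vertex. We draw the graph by Lemma~\ref{lem:draw}. The instance has polynomial size because $2^g\le2\nu$. Only the selectors, $z_0$ and $z_m$ can be obstructive, so
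\[
b\le 2h\lceil\nu/g\rceil+2=(1+o(1))\,\nu.
\]

Suppose that the formula is satisfiable. While $z_0$ is empty, move the holes of each group onto the code given by a satisfying assignment. Move the hole from $z_0$ to $z_m$ along chains with these codes. Let the test agent cross, and then undo all the earlier moves. This solves the instance.

Conversely, take a solution, and consider a moment at which the test agent crosses. The hole of the clause gadget is then on $z_m$. Consider the period since this hole last left $z_0$. Throughout this period all gates of the variable gadgets are closed. They cut each of these gadgets into $2h$ parts, with one selector in each part. So at most $h$ selectors of each group are ever empty during the period. For every $j$, the hole passes all doors of some chain from $z_{j-1}$ to $z_j$. Any two of these chains that belong to the same group must therefore have the same code. The codes used thus define a consistent partial assignment, and it satisfies every clause.

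Hence an $O^*((2-\varepsilon)^b)$ algorithm would solve CNF-SAT in time $O^*((2-\varepsilon/2)^\nu)$, contradicting SETH. The second claim follows because $N^{1-\varepsilon}\le(2^{1-\varepsilon})^b$.
\end{proof}

The last construction uses the familiar fact that disjoint cycles of coprime lengths give a permutation of large order.

\begin{theorem}\label{thm:length}
For every fixed $m\ge2$, there are solvable instances with $b=3m$ and arbitrarily large $n$ in which every solution has $\Omega(n^m)$ moves.
\end{theorem}
\begin{proof}
For large $x$, choose distinct primes $p_0,\dots,p_{m-1}$ between $x$ and $2x$, and let $P$ be their product. The graph consists of $m$ disjoint cycles. Cycle $i$ has $p_i$ agents, one hole, and three special vertices $c_{i,0},c_{i,1},c_{i,2}$ in cyclic order. The second index is taken modulo $3$. For $i\ge1$, there is one gate between $c_{i,j}$ and $c_{i,j+1}$, controlled by $c_{0,j}$. These gates cut cycle $i$ into three sectors. In cycle $0$, there are $m-1$ gates between $c_{0,j}$ and $c_{0,j+1}$, controlled by $c_{1,j+1},\dots,c_{m-1,j+1}$. We draw the graph by Lemma~\ref{lem:draw}. Hole $i$ starts on $c_{i,0}$.

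Unroll each cycle, so that the second index becomes an integer $J$ and sector $J$ contains $c_{i,J}$. We claim that whenever hole $0$ is on $c_{0,J}$, every other hole is in sector $J$ or $J+1$. While hole $0$ is there, the other holes can pass only between these two sectors. While hole $0$ is not on a special vertex, they cannot change sector. Finally, hole $0$ can travel between $c_{0,J}$ and $c_{0,J+1}$, in either direction, only if each other hole is in a sector congruent to $J+1$ modulo $3$. The claim follows by induction on time.

So whenever all holes are back on their start vertices, they have all made the same net number $q$ of turns. Every $q\ge0$ can be achieved by advancing the holes $1,\dots,m-1$ and the hole $0$ alternately. One turn shifts the $p_i$ agents of cycle $i$ cyclically by one place. Let the goal be the result of $\lfloor P/2\rfloor$ turns. In every solution $q$ is congruent to $\lfloor P/2\rfloor$ modulo $P$, and so $|q|\ge\lfloor P/2\rfloor$. Since $P\ge x^m$ and $n\le m(2x+1)$, the bound follows.
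\end{proof}

\section{Discussion}

The algorithm uses very little geometry. Take any undirected graph with arbitrary sets $B(e)$ that avoid the ends of $e$, and let moves be governed by rule~\eqref{eq:move}. Let $W$ be the union of these sets, and declare every subset of $W$ a core and every configuration conflict-free. Then the proofs of Lemmas~\ref{lem:comp}--\ref{lem:table} apply unchanged. So the bound $O^*(2^b)$ holds in any dimension, for any shape common to all agents, and for curved edges, provided the sets $B(e)$ are given.

The proofs do need all agents to obey the same rule, since a run is replayed with other agents, or holes, in place of its tokens. They also need moves to be reversible and to be made one at a time. As in~\cite{ay}, simultaneous moves are covered only when they can be split into single moves.

Theorem~\ref{thm:main} is about finding some solution, not a short one, and we have not optimized its polynomial factor. It does not give a polynomial bound on maps that are tight everywhere. For example, on a unit grid with $r>1/2$ every vertex is obstructive. The drawings in Theorems~\ref{thm:seth} and~\ref{thm:length} may have crossing edges, so we make no claim about these lower bounds for plane graphs.

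\section{Conclusions And Future Work}

We have shown that LA-MAPF can be solved in time linear in the number of ways to occupy the obstructive vertices, up to a polynomial factor, and that under SETH this dependence is optimal. The number of agents, their labels, and the rest of the map contribute only to the polynomial factor. The reason is that free space can be gathered on the obstructive vertices greedily, and what remains is a puzzle for point agents.

Several questions are open. Is LA-MAPF fixed-parameter tractable in the number of edges $e$ with $B(e)\ne\emptyset$, when each of them may pass by many vertices? Can the base $2$ be lowered for plane graphs? Does a version of Theorem~\ref{thm:main} hold for agents of two different radii?

A practical direction is to discover the virtual graphs during the search, instead of tabulating them in advance. Any edges and runs found in this way yield valid plans, and the full table would be needed only to guarantee completeness.

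\end{document}
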